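# Shortest Edit Path Crossover at Full Speed: Near-Optimal Parallel Search for Every Target Graph under Edit-Distance Fitness

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortest edit path (SEP) crossover was proposed to overcome the permutation problem in evolutionary neural architecture search (NAS), but its supporting theory compares only single variation steps. This paper analyzes the whole search. The model consists of directed graphs on $n$ vertices, without attributes or validity constraints, and a noise-free loss that increases strictly with the graph edit distance to a hidden target. A comparison-based genetic algorithm with SEP crossover is shown to find **every** target, with high probability, in $O(n\log^4 n)$ parallel rounds and $O(n^2\log^5 n)$ evaluations. It also creates polynomially many unevaluated offspring. Both bounds are optimal up to logarithmic factors. With polynomially many offspring, every rule for aligning parents needs $\Omega(n/\log n)$ rounds, and a random target needs $\Omega(n^2/\log n)$ evaluations. In contrast, mutation and standard (randomly aligned) crossover with polynomially many offspring need $\Omega(n^2/\log n)$ rounds on every target whose edge density is bounded away from 0 and 1. In this model, SEP crossover therefore gives a near-quadratic speed-up and reduces the cost of the permutation problem to a polylogarithmic factor.

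## 1. Introduction

The appeal of crossover is that improvements found by different individuals can be assembled in parallel. In NAS this is obstructed by the *permutation problem*, or problem of *competing conventions* (Radcliffe, 1993). An architecture with $n$ vertices has up to $n!$ encodings, and mixing two unrelated encodings destroys what the parents have in common. Qiu and Miikkulainen (2023) proposed SEP crossover, which aligns the parents optimally before mixing them. They derived lower bounds on the expected improvement in one step, under a uniformity assumption on where the parents differ, and compared these bounds numerically.

That analysis leaves the central question open: does alignment restore the power of crossover over a complete run? There are two reasons for doubt. First, the distance to an unlabeled target is a minimum over up to $n!$ Hamming distances. Two improving edits may lead toward different copies of the target and be harmful in combination. Second, SEP aligns the parents with each other, not with the target. If they have nearly interchangeable vertices, the best alignment may match their accidental differences and damage the offspring. Sparse or symmetric targets invite both failures.

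This paper answers the question for edit-distance fitness, the noise-free objective used in the SEP experiments. First, a genetic algorithm is given that reaches every target in $\tilde O(n)$ rounds with $\tilde O(n^2)$ evaluations, where $\tilde O$ hides powers of $\log n$. No assumption is made on the target or on the distribution of the parents. Second, neither exponent can be improved, even if the correct vertex labels are known. Third, on targets of constant density, mutation and standard crossover with polynomially many offspring need nearly $n^2$ rounds. The proof shows that a short period of hill climbing removes both obstacles at once.

## 2. Related Work

**The permutation problem.** Historical markings (Stanley and Miikkulainen, 2002) align parents through their ancestry. Graph matching before recombination was studied as a geometric crossover by Yoon et al. (2009), and developed for NAS by Qiu and Miikkulainen (2023). These works give no runtime bounds.

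**Runtime analysis of NAS.** Lv et al. (2024; 2025) analyze mutation-based NAS on classification benchmarks. Their encodings count blocks, so the problem of aligning graphs does not arise.

**Speed-ups from crossover.** With a single labeled target on $N$ bits, edit-distance fitness is OneMax. There crossover saves constant or logarithmic factors in evaluations (Sudholt, 2014; Doerr et al., 2015). That recombination needs only about $\sqrt N$ generations goes back to Mühlenbein and Schlierkamp-Voosen (1993); see also Baum et al. (2001) and Witt (2017). That logarithmically many rounds of uniform crossover make the entries independent is due to Rabani et al. (1998). Both ideas are used below. The new step is to keep this speed when there are up to $n!$ competing optima and the labels are lost. The mutation-only case of Theorem 4.3 is essentially due to Lehre and Sudholt (2019).

**Graph matching and parallel search.** For noisy pairs of graphs, conditions under which the true alignment is optimal are given by Lyzinski and Sussman (2017) and Arroyo et al. (2018). Lemma A.6 uses the same kind of union bound, but here the required asymmetry must be produced by the search itself. Lemma A.2 is in the spirit of the random greedy arguments of Karp et al. (1988).

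## 3. A Genetic Algorithm with SEP Crossover

Let $\mathcal E$ be the set of ordered pairs of distinct vertices in $\{1,\dots,n\}$, called *entries*. Put $N=n(n-1)$ and $\ell=\ln n$. A graph is a subset of $\mathcal E$, and $\oplus$ denotes symmetric difference.

**Definition 3.1 (Distance to the target).** Let $\Gamma$ be a subgroup of the symmetric group $S_n$, let $x^*$ be the target, and let $S=\{\pi x^*:\pi\in\Gamma\}$ be its set of *copies*. Define
$$g(x)=\min_{s\in S}|x\oplus s|.$$

For $\Gamma=S_n$ this is the graph edit distance with edge insertions and deletions. Subgroups describe vertices with fixed roles, such as inputs, outputs, or layers. The trivial group gives the labeled problem.

**Assumption 3.2 (Edit-distance fitness).** The observed loss is an unknown strictly increasing function of $g$.

**Definition 3.3 (Operators).** A *mutation* flips a uniformly random set of $k$ entries, where the algorithm chooses $k$, possibly at random. A *crossover* of $x$ and $y$ with alignment $\pi$ takes each entry from $x$ or $\pi y$ by an independent fair coin. *SEP crossover* uses a $\pi\in\Gamma$ that minimizes $|x\oplus\pi y|$, with ties broken arbitrarily. *Standard crossover* uses a uniformly random $\pi\in S_n$.

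These are the matrix forms of the two crossovers analyzed by Qiu and Miikkulainen (2023, Section 4.1). Every offspring may be relabeled by an arbitrary element of $\Gamma$, so labels carry no information about ancestry.

**Definition 3.4 (Round).** In one round, an algorithm creates any number of graphs and evaluates any of them. Each new graph is either uniformly random or the result of one operator applied to graphs from earlier rounds.

The algorithm has two components.

**Definition 3.5 (Climbing step and pedigree).** A *climbing step with parameter $R$* evaluates $\lceil N\ell^2/R\rceil$ independent one-entry mutants of the current graph. It moves to a uniformly random one of those with smaller loss, if there is any. A *pedigree* over a population of size $2^k$ is a complete binary tree with the population at its leaves. Each inner node is the SEP offspring of the two nodes below it, and the root is the result.

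Fix
$$\alpha=10^{-3},\qquad \gamma=\alpha/20,\qquad \varepsilon=\ell^{-2},\qquad K=\lceil 4n\ell^3\rceil .$$

**Algorithm (SEP-GA).** The *incumbent* is the best graph evaluated so far, initially a uniformly random one. For $R=N,(1-\gamma)N,(1-\gamma)^2N,\dots$, as long as $R\ge K\ell$, run the following *stage*. Here $\mu_0$ is the least power of two that is at least $R\ell^2/K$. For $t\ge1$, $\mu_t$ is the least power of two that is at least $N\ell^3/t$.

1. **Founder.** Flip each entry of the incumbent independently with probability $\gamma R/N$. Then make $2K$ climbing steps with parameter $R$. Call the result $x$.
2. **Lineages.** From $x$, run $\mu_0$ independent lineages of $K$ further climbing steps with parameter $R$. Their endpoints form the population $P_0$.
3. **Recombination.** For $t=0,\dots,n$, create $2\mu_{t+1}$ offspring by independent pedigrees over $P_t$. Evaluate them and pair them in order of creation. The better member of each pair, with ties decided by a fair coin, enters $P_{t+1}$.

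After the last stage, start from the incumbent and make one climbing step with each parameter $k=\lceil K\ell\rceil,\dots,2,1$.

## 4. Theoretical Analysis

Section 4.1 gives the upper bound, Section 4.2 the lower bounds, and Section 4.3 compares them. All statements are for sufficiently large $n$. The lemmas and proofs are in Appendix A.1.

### 4.1 Runtime with SEP Crossover

**Theorem 4.1 (Runtime of SEP-GA).** *Under Assumption 3.2, for every $\Gamma\le S_n$ and every target, SEP-GA finds a copy of the target with probability $1-\exp(-\Omega(\log^2 n))$. It uses $O(n\log^4 n)$ rounds, $O(n^2\log^5 n)$ evaluations, and $O(n^4\log^7 n)$ crossovers. The implied constants are absolute.*

The rounds include every level of every pedigree. The proof has three parts.

*Climbing selects a convention.* As long as the improving edits point toward substantially different copies of the target, a random improving edit discards some of the nearest copies. There are at most $n!$ copies, so this can continue for only $\tilde O(n)$ steps. Afterwards almost all improving edits point toward one copy.

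*Selection does not reward the remaining bad edits.* The frequency of each edit grows at most at a common rate, and the total frequency grows at almost that rate. Hence the bad edits remain a small minority while the individuals go from $K$ edits to order $R$ edits. This takes $O(\sqrt R)$ generations.

*Climbing makes alignment reliable.* Misalignment is most dangerous at vertices where many edits are available. These are also the vertices at which climbing makes many random edits, and those edits make the vertices distinguishable. Together with the initial mutation, this forces SEP to recover the ancestral labels.

### 4.2 Lower Bounds

In Theorems 4.2 and 4.3, the algorithm may know the target and inspect every graph it has created. It creates at most $\Lambda$ graphs in total.

**Theorem 4.2 (Arbitrary alignments).** *Let $\Lambda\le\exp(\ell^2)$. Suppose the algorithm uses mutation and crossover, with any alignments chosen before the coins of the crossover are tossed. For every target, the probability of creating a copy within $n/(10\ell)$ rounds is at most $\exp(-n\ell)$.*

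**Theorem 4.3 (Mutation and standard crossover).** *For every $\rho\in(0,1/2]$ there is $c>0$ with the following property. Suppose the target has between $\rho N$ and $(1-\rho)N$ edges, $2\le\Lambda\le\exp(cn)$, and only mutation and standard crossover are used. Then the probability of creating a copy within $cn^2/\ln\Lambda$ rounds is at most $\exp(-cn)$. If only mutation is used, this holds for every target, with an absolute constant $c$.*

The last bound is the counting argument of Erdős and Rényi (1963).

**Theorem 4.4 (Evaluations).** *Let the target be uniformly random. Any algorithm that learns about it only through at most $N/(4\ell)$ evaluations of $g$ evaluates a copy with probability $\exp(-\Omega(n^2))$.*

### 4.3 Comparisons based on Theory

With polynomially many offspring, the theorems give the following picture.

| Operators | Rounds | Targets |
|---|---|---|
| Mutation only | $\Omega(n^2/\log n)$ | all |
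| Mutation and standard crossover | $\Omega(n^2/\log n)$ | density bounded away from 0 and 1 |
| Mutation and crossover with any alignment | $\Omega(n/\log n)$ | all |
| Mutation and SEP crossover (SEP-GA) | $O(n\log^4 n)$ | all |

The third row also holds for the labeled problem. Knowing the correct labels can therefore save at most a factor $O(\log^5 n)$ in rounds.

The separation can also be read as one of resources. To finish in $O(n\log^4 n)$ rounds, the methods in the first two rows need $\exp(\Omega(n/\log^4 n))$ offspring. SEP-GA needs only $\tilde O(n^2)$ evaluations, and with $n$ parallel workers these take $\tilde O(n)$ time steps.

## 5. Discussion and Future Work

The proof shows that, in every crossover on which the guarantee depends, SEP reproduces the labels inherited from the founder. Thus Theorem 4.1 also holds if labels are stored and the identity alignment is used throughout. That variant needs only polynomial computation apart from evaluations. It supports both historical markings and the observation of Qiu and Miikkulainen that unaligned crossover works well when the parents already share a convention. Theorem 4.3 concerns their model of standard crossover, in which this information is lost.

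The results have limits. SEP-GA is designed for the analysis and differs from regularized evolution. Its constants are large, so the bounds give no guarantee at the sizes of current benchmarks. The separation concerns parallel time and not the total number of evaluations. No claim is made about reinforcement learning, which is not restricted to these operators.

Future directions include: (1) vertex attributes and acyclicity constraints; (2) losses that are only approximately monotone in the distance; and (3) the exact power of standard crossover on sparse targets.

## 6. Conclusion

Under edit-distance fitness, a genetic algorithm with SEP crossover finds every target graph in nearly linear parallel time and with a nearly optimal number of evaluations. On targets of constant density, mutation and standard crossover with polynomially many offspring need nearly quadratic time. In this model, alignment overcomes the permutation problem up to logarithmic factors.

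## A. Appendix

### A.1 Lemmas and Theorems with Proof Details

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-\Omega(\ell^2))$. Polynomially many such events hold together w.o.p. Note that $|S|\le n!\le\exp(n\ell)$.

Let $X$ be a finite sum of adapted indicator variables, and let $m$ be the sum of their conditional probabilities given the past. The usual exponential supermartingales give $\mathbb E\exp(X-2m)\le1$ and $\mathbb E\exp(m/2-X)\le1$. Hence, even when $m$ is random,
$$\Pr(X\ge 2m+h)\le\exp(-h),\qquad \Pr(X\le m/2-h)\le\exp(-h).\tag{1}$$

Freedman's (1975) inequality is also used. A martingale starting at 0, with increments at most $c$ in absolute value and total conditional variance at most $v$, ever reaches absolute value $h$ with probability at most $2\exp(-h^2/(2v+2ch/3))$.

Write $U(y)=\{e:g(y\oplus e)<g(y)\}$ for the set of improving entries.

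**Lemma A.1 (Improving entries).** *Every flip changes $g$ by exactly $\pm1$. The set $U(y)$ is the union of the sets $y\oplus s$ over the copies $s$ nearest to $y$. If $e\in U(y)$, the copies nearest to $y\oplus e$ are exactly the copies $s$ nearest to $y$ with $e\in y\oplus s$. In particular, $|U(y)|\ge g(y)$ and $U(y\oplus e)\subseteq U(y)\setminus\{e\}$.*

*Proof.* All copies have the same number of edges, so $g(y)\equiv|y|+|x^*|\pmod 2$. A flip changes $g$ by at most one, which gives the first claim. Next, $|y\oplus e\oplus s|=g(y)-1$ holds if and only if $|y\oplus s|=g(y)$ and $e\in y\oplus s$. The other claims follow. ∎

**The ideal stage.** Lemmas A.2–A.6 concern one stage with $K\ell\le R\le N$, whose incumbent $w$ satisfies $(1-\gamma)R<g(w)\le R$. Thus
$$K/R\le1/\ell,\qquad R/n\ge4\ell^4 .$$
The lemmas analyze an *ideal* version of the stage. In it, a climbing step at $y$ flips a uniformly random element of $U(y)$, nothing is relabeled, and every crossover uses the identity alignment. The real stage is coupled to it in the proof of Theorem 4.1.

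Let $x_0$ be the mutated incumbent, and let $x_0,\dots,x_{2K}=x$ be the climb to the founder. Put $U_t=U(x_t)$ and $U=U(x)$. By (1), w.o.p. the initial mutation flips at most $3\gamma R$ entries. Then $x_0$ and every graph $y$ reached by climbing in steps 1 and 2 satisfy
$$0.9R\le g(y)\le(1+3\gamma)R .\tag{2}$$

**Lemma A.2 (Climbing selects a convention).** *W.o.p., $|U_t|\le g(x_t)+\varepsilon R\le1.2R$ for all $K\le t\le2K$.*

*Proof.* Condition on an $x_0$ for which (2) holds. Let $\nu_t$ be the number of copies nearest to $x_t$. By Lemma A.1, each of them remains nearest with probability $g(x_t)/|U_t|$, and no new ones appear. Therefore
$$\nu_t\prod_{u<t}\frac{|U_u|}{g(x_u)}$$
is a martingale with initial value at most $\exp(n\ell)$.

The excess $|U_t|-g(x_t)$ is nonincreasing, again by Lemma A.1. If it exceeds $\varepsilon R$ at time $K$, each of the first $K$ factors is at least $1+\varepsilon/1.1$. Since $\nu_K\ge1$, the martingale is then at least $\exp(\varepsilon K/2)\ge\exp(2n\ell)$. By Markov's inequality this has probability at most $\exp(-n\ell)$. ∎

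For a permutation $\pi\ne\mathrm{id}$, let $j$ be the number of vertices it moves and $\mathcal E_\pi$ the set of entries it moves. Then $|\mathcal E_\pi|\ge j(n-1)$, and at most $n^j$ permutations move $j$ vertices. Put
$$Y_\pi=|x\oplus\pi x|,\qquad W_\pi=|U\cap\mathcal E_\pi| .$$

**Lemma A.3 (The founder is rigid).** *W.o.p., every $\pi\ne\mathrm{id}$ satisfies*
$$Y_\pi\ge\frac{\gamma jR}{14n}\qquad\text{and}\qquad Y_\pi\ge\frac{KW_\pi}{4R}.\tag{3}$$
*Consequently $Y_\pi=\Omega(j\ell^4)$ and $Y_\pi^2=\Omega(j\ell^3W_\pi)$.*

*Proof.* For each $\pi$, inequality (1) is applied three times with $h=j\ell^2$. The total failure probability is at most $3\sum_{j\ge2}n^j\exp(-j\ell^2)=\exp(-\Omega(\ell^2))$. Assume also (2) and the conclusion of Lemma A.2. Let $A_t=x_t\oplus\pi x_t$.

The cycles of $\pi$ on $\mathcal E_\pi$ contain at least $j(n-1)/3$ disjoint pairs $\{e,\pi e\}$. Whatever $w$ is, $x_0$ takes different values on each such pair with probability at least $\gamma R/N$, independently. Thus
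$$|A_0|\ge\frac{\gamma jR}{6n}-j\ell^2\ge\frac{\gamma jR}{7n}.$$

Flipping $e\notin\mathcal E_\pi$ leaves $A_t$ unchanged. Flipping $e\in\mathcal E_\pi$ replaces $A_t$ by $A_t\oplus\{e,\pi e\}$. Call a step of the second kind *clean* if neither $e$ nor $\pi e$ is in $A_t$, and *dirty* otherwise. A clean step increases $|A_t|$ by 2. A dirty step changes it by $0$ or $-2$. Let $F$ and $H$ count the clean and dirty steps, and set $Y^*=|A_0|+2F$. Then $|A_t|\le Y^*$ for all $t$, and $j\ell^2=o(Y^*)$.

Each step is dirty with conditional probability at most $2Y^*/(0.9R)$. Hence
$$H\le 9KY^*/R+j\ell^2\le Y^*/4 .$$
It follows that $Y_\pi\ge Y^*-2H\ge Y^*/2$, which proves the first inequality.

In each of the last $K$ steps, $U_t\supseteq U$ and $|U_t|\le1.2R$. Such a step is therefore clean with conditional probability at least $(W_\pi-2Y^*)/(1.2R)$. Thus
$$F\ge \frac{K(W_\pi-2Y^*)}{2.4R}-j\ell^2 .$$
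Rearranging and using $F\le Y^*/2$ gives
$$KW_\pi/R\le1.2Y^*+2.4j\ell^2+2KY^*/R\le2Y^*\le4Y_\pi .$$

The consequences follow from $R/n\ge4\ell^4$ and from multiplying the two inequalities in (3). ∎

From now on, fix a founder satisfying (2) and the conclusions of Lemmas A.2 and A.3. Fix a copy $s^*$ nearest to $x$, and put
$$D_s=x\oplus s,\qquad B=U\setminus D_{s^*}.$$
Then $|U|\le1.2R$ and $|B|\le\varepsilon R$.

By Lemma A.1, every graph in the ideal populations and pedigrees has the form $x\oplus T$ with $T\subseteq U$. It is identified with $T$. For every copy $s$,
$$|x\oplus T\oplus s|=|D_s|-|T|+2|T\setminus D_s|.\tag{4}$$

For a vector $p\in[0,1]^{\mathcal E}$, write $p(J)=\sum_{e\in J}p_e$. Write $T\sim p$ if $T$ contains each $e$ independently with probability $p_e$.

**Lemma A.4 (One tournament).** *Let $K/R\le a\le\alpha$, and let $p$ be supported on $U$ with all $p_e\le2a$. Let $\bar p_e$ be the probability that $e$ belongs to the winner of a tournament between two independent samples from $p$. There is a number $b=b(p)$ with $1/(13\sqrt{aR})\le b\le1$ such that*
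$$\bar p_e\le(1+b)p_e\ \text{ for all }e,\qquad \sum_e\big[(1+b)p_e-\bar p_e\big]\le b\,aR\,(10a+20\varepsilon).$$

*Proof.* Let $T\sim p$, $G=g(x\oplus T)$, and $q_k=\Pr(G=k)$. The law of the winner has density $\psi(G)$ with respect to the law of $T$, where
$$\psi(k)=2\Pr(G>k)+q_k\in[0,2].$$
Set $\omega_+=q_G+q_{G-1}$ and $\omega_-=q_G+q_{G+1}$. Both have expectation
$$b:=\sum_kq_k^2+\sum_kq_kq_{k-1}\le1 .$$

Since $\mathbb E\psi(G)=1$ and the entries of $T$ are independent,
$$\bar p_e-p_e=p_e\,\mathbb E\Big[\mathbf 1_{e\notin T}\big(\psi(g(x\oplus T\oplus e))-\psi(G)\big)\Big].$$
The difference inside equals $\omega_+$ if flipping $e$ improves $x\oplus T$, and $-\omega_-$ otherwise. This proves $\bar p_e\le(1+b)p_e$. Let $C_T$ be the set of entries $e\notin T$ whose flip does not improve $x\oplus T$. Summing over $e$ gives
$$\sum_e\big[(1+b)p_e-\bar p_e\big]=\mathbb E\big[\omega_+\,p(T)+(\omega_++\omega_-)\,p(C_T)\big].\tag{5}$$

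To bound $b$ from below, note that $G$ changes by at most one with each entry. The Efron–Stein inequality gives $\operatorname{Var}G\le p(\mathcal E)\le2.4aR$. By Chebyshev's inequality, at most $7\sqrt{aR}$ integers carry probability at least $3/4$. By Cauchy–Schwarz,
$$b\ge\sum_kq_k^2\ge\frac{9}{16\cdot7\sqrt{aR}}\ge\frac1{13\sqrt{aR}} .$$

By (1) and a union bound over $S$, the following hold together with probability at least $1-3\exp(-n\ell)$:
$$|T|\le2p(\mathcal E)+n\ell,\qquad |T\cap B|\le2p(B)+n\ell,$$
$$|T\setminus D_s|\ge\tfrac12p(\mathcal E\setminus D_s)-2n\ell\quad\text{for all }s\in S.$$
Also $n\ell\le\varepsilon K/4\le\varepsilon aR/4$. On this event, $p(T)\le2a|T|\le10a^2R$.

Let $s$ be a copy nearest to $x\oplus T$. Compare (4) for $s$ and for $s^*$. Since $|D_s|\ge|D_{s^*}|$, it follows that $|T\setminus D_s|\le|T\cap B|$. Every $e\in D_s\setminus T$ improves $x\oplus T$, so $C_T\subseteq\mathcal E\setminus D_s$. On the event above, therefore,
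$$p(C_T)\le p(\mathcal E\setminus D_s)\le4p(B)+6n\ell\le9.5\,\varepsilon aR .$$

This event contributes at most $b\,aR(10a+19\varepsilon)$ to (5). Its complement contributes at most $9p(\mathcal E)\exp(-n\ell)\le b\,\varepsilon aR$. ∎

Let $p_{t,e}$ be the fraction of members of $P_t$ that contain $e$. In an ideal pedigree, each entry of the root comes from a uniformly random leaf, independently of the other entries. Given $P_t$, its offspring are therefore independent samples from $p_t$.

Define $a_0=K/R$ and $a_{t+1}=(1+b_t)a_t$, where $b_t=b(p_t)$. Let $\tau$ be the first time at which $a_t\ge\alpha$ or some $p_{t,e}>2a_t$. Lemma A.4 applies at every $t<\tau$.

**Lemma A.5 (Growth).** *Always $\tau\le n$. W.o.p., the first offspring $T$ of $P_\tau$ satisfies $g(x\oplus T)\le(1-\gamma)R$.*

*Proof.* For $t<\tau$, Lemma A.4 gives $a_{t+1}R\ge a_tR+\sqrt{a_tR}/13$. Hence $\sqrt{a_{t+1}R}\ge\sqrt{a_tR}+1/30$, and
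$$a_tR\ge t^2/900\qquad(t\le\tau).$$
For $t<\tau$ this implies $t<30\sqrt{\alpha R}<0.95n$. So $\tau\le n$.

Each lineage makes $K$ distinct flips, so $p_0(\mathcal E)=K=a_0R$. By (2), it contains a given entry with probability at most $a_0/0.9$. Since $\mu_0a_0\ge\ell^2$, the Chernoff bound gives $p_{0,e}\le1.5a_0$ for all $e$ w.o.p.

For $t\le\tau$, write
$$\frac{p_{t,e}}{a_t}=\frac{p_{0,e}}{a_0}+\xi_{t,e}-\sum_{u<t}\frac{(1+b_u)p_{u,e}-\bar p_{u,e}}{a_{u+1}},\qquad \xi_{t,e}=\sum_{u<t}\frac{p_{u+1,e}-\bar p_{u,e}}{a_{u+1}}.\tag{6}$$
The subtracted terms are nonnegative by Lemma A.4. Revealing the tournaments one at a time makes $\xi_{\cdot,e}$ a martingale. Its increments in generation $u$ have absolute value at most
$$\frac1{\mu_{u+1}a_{u+1}}\le\frac{900}{\ell^3(u+1)} .$$
Since $\bar p_{u,e}\le2a_{u+1}$, their conditional variances in that generation sum to at most twice this quantity. The total conditional variance is thus $O(\ell^{-2})$. By Freedman's inequality, w.o.p. $|\xi_{t,e}|\le0.1$ for all $e$ and all $t\le\tau$.

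On these events, (6) gives $p_{t,e}\le1.6a_t$ for all $t\le\tau$. The process therefore stops because $a_\tau\ge\alpha$, and $a_\tau\le2\alpha$. Moreover,
$$\sum_{u<\tau}b_ua_u=a_\tau-a_0\le2\alpha,\qquad \sum_{u<\tau}b_u\le2\ln(a_\tau/a_0)\le2\ell .$$
Summing (6) over $e\in U$ and using Lemma A.4 yields
$$\frac{p_\tau(\mathcal E)}{a_\tau}\ge R-0.12R-R(20\alpha+40\varepsilon\ell)\ge R/2 .$$

Thus $p_\tau(\mathcal E)\ge\alpha R/2$ and $p_\tau(B)\le4\alpha\varepsilon R$. By (1), w.o.p. an offspring $T\sim p_\tau$ has $|T|\ge\alpha R/4-\ell^2$ and $|T\cap B|=o(R)$. Finally, (2) and (4) with $s=s^*$ give
$$g(x\oplus T)\le(1+3\gamma)R-5\gamma R+o(R)\le(1-\gamma)R .\qquad∎$$

**Lemma A.6 (SEP recovers the inherited labels).** *W.o.p., the identity is the unique optimal alignment in every crossover of the ideal pedigrees over $P_0,\dots,P_\tau$.*

*Proof.* There are polynomially many crossovers, so it suffices to treat one. Let its parents be $x\oplus T$ and $x\oplus T'$. Fix $\pi\ne\mathrm{id}$, and put $A=x\oplus\pi x$, $Y=Y_\pi=|A|$, and $W=W_\pi$. Then
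$$|(x\oplus T)\oplus\pi(x\oplus T')|-|T\oplus T'|\ \ge\ Y-2|A\cap T|-2|A\cap\pi T'|-2\Delta,$$
where
$$\Delta=|T\cap\pi T'\cap\mathcal E_\pi|-|T\cap T'\cap\mathcal E_\pi|.$$
Entries fixed by $\pi$ have cancelled in $\Delta$. The identity is thus strictly better than $\pi$ if
$$|A\cap T|,\quad|A\cap\pi T'|,\quad\Delta\ \le\ Y/10 .\tag{7}$$

Condition on all the coins in the pedigree. Each parent then takes its entries from the leaves below it according to a fixed partition of $\mathcal E$. The two parents use disjoint sets of leaves.

*Pedigrees over $P_0$.* Let $\beta=K/(0.9R)=o(1)$. A climbing step picks a given entry with conditional probability at most $1/(0.9R)$. Summing over the steps at which the entries of a set $J$ could be picked shows that a lineage contains $J$ with probability at most $\beta^{|J|}$.

The lineages are independent, so $T$ and $T'$ are independent and have the same property. Expanding the product gives
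$$\mathbb E\exp(|T\cap J|)\le\mathbb E\prod_{e\in J}(1+2\cdot\mathbf 1_{e\in T})\le\exp(2\beta|J|).$$
The same bound holds for $\pi T'$. It holds for $T\cap\pi T'$ with $\beta^2$ in place of $\beta$.

Now $\beta|A|=o(Y)$, and $\beta^2W=o(Y)$ by the second inequality of (3). Also $\Delta\le|T\cap\pi T'\cap U\cap\mathcal E_\pi|$. By Markov's inequality, (7) fails with probability at most $3\exp(-Y/20)$. Since $Y=\Omega(j\ell^4)$, the sum over $\pi$ is $\exp(-\Omega(\ell^4))$.

*Pedigrees over $P_t$ with $1\le t\le\tau$.* Condition on the history up to $P_{t-1}$, which determines whether $t\le\tau$. Put $p=p_{t-1}$, so that all $p_e\le2\alpha$.

Suppose first that $T$ and $T'$ were independent samples from $p$. By (1), each of the first two bounds in (7) fails with probability at most $\exp(-Y/20)$. Each term of $\Delta$ is a sum of at most $W$ independent indicators. By Cauchy–Schwarz,
$$\mathbb E\Delta=\sum_{e\in\mathcal E_\pi}p_ep_{\pi^{-1}e}-\sum_{e\in\mathcal E_\pi}p_e^2\le0 .$$
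If $W=0$ then $\Delta=0$. Otherwise Hoeffding's inequality, applied to each term, gives
$$\Pr(\Delta>Y/10)\le2\exp(-Y^2/(200W)).$$
By Lemma A.3, all these probabilities are $\exp(-\Omega(j\ell^3))$. So for independent samples from $p$, (7) holds for all $\pi$ except with probability $\exp(-\Omega(\ell^3))$.

The actual leaves are independent tournament winners. Each has density $\Psi=\psi(G)\in[0,2]$ with respect to the product law $p$. Suppose $T$ takes the block $J_i$ of the partition from leaf $i$. Then its density is $\prod_i\Psi_i$, where $\Psi_i$ is the conditional expectation of $\Psi$ given the entries in $J_i$.

Under the product law, the $\Psi_i$ are independent, and the $\Psi_i-1$ are projections of $\Psi-1$ onto mutually orthogonal subspaces. Therefore
$$\mathbb E\prod_i\Psi_i^2=\prod_i(1+\operatorname{Var}\Psi_i)\le\exp(\operatorname{Var}\Psi)<3 .$$
The same holds for $T'$, which is independent of $T$. By Cauchy–Schwarz, an event of probability $\eta$ for two independent samples from $p$ has probability at most $3\sqrt\eta$ for the actual parents. The failure probability is therefore still $\exp(-\Omega(\ell^3))$. ∎

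**Proof of Theorem 4.1.** Consider a stage with $(1-\gamma)R<g(w)\le R$. Couple it to the ideal stage so that each real graph is a relabeling of its ideal counterpart by an element of $\Gamma$.

Mutation commutes in distribution with relabeling. By (2), a real climbing step finds no improvement with probability at most $\exp(-0.9\ell^2)$. Given that it finds one, the flipped entry is uniform among the improving entries.

Next, suppose the real parents are $\sigma y$ and $\sigma'y'$, and the identity is the unique optimal alignment of $y$ and $y'$. Then SEP must choose $\pi=\sigma\sigma'^{-1}$. With corresponding coins, its offspring is $\sigma$ applied to the ideal offspring.

By Lemma A.6, w.o.p. the coupling lasts until the offspring of $P_\tau$ are evaluated. By Lemma A.5, the incumbent then has $g\le(1-\gamma)R$. If $g(w)\le(1-\gamma)R$ already holds when the stage begins, there is nothing to prove, because the incumbent never gets worse. There are $O(\ell)$ stages, so by induction the last one ends with $g\le K\ell$ w.o.p.

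In the final climb, suppose $g\le k$ before the step with parameter $k$. If $g=k$, this step fails with probability at most $(1-k/N)^{N\ell^2/k}\le\exp(-\ell^2)$. So $g\le k-1$ afterwards, and w.o.p. the climb ends at $g=0$.

A stage takes $3K+O(n\ell)=O(n\ell^3)$ rounds. Its evaluations number
$$1+(2+\mu_0)K\lceil N\ell^2/R\rceil+2\sum_{t=1}^{n+1}\mu_t=O(N\ell^4).$$
Its crossovers number at most $2\sum_{t\le n}\mu_t\mu_{t+1}=O(N^2\ell^6)$. The final climb takes $O(n\ell^4)$ rounds and $O(N\ell^3)$ evaluations. Summing over the $O(\ell)$ stages proves the theorem. ∎

**A potential for the lower bounds.** Let $\tilde S$ consist of all relabelings, by $S_n$, of $x^*$ and of its complement. Thus $|\tilde S|\le2\,n!$. View graphs as $\pm1$ vectors, so that $\langle y,s\rangle=N-2|y\oplus s|$. For $\theta>0$, put
$$Z(y)=\sum_{s\in\tilde S}\exp(\theta\langle y,s\rangle),\qquad Z_0=|\tilde S|\exp(\theta^2N).$$
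The function $Z$ is invariant under relabeling and complementation.

**Lemma A.7 (Growth of the potential).**

1. *A uniformly random graph $z$ has $\mathbb EZ(z)\le Z_0$.*
2. *A mutant $z$ of $y$ has $\mathbb EZ(z)\le Z(y)+Z_0$.*
3. *An offspring $z$ of $y$ and $y'$ under any alignment has $\mathbb EZ(z)\le\exp(\theta^2N/2)\max\{Z(y),Z(y')\}$.*

*Proof.* Let $\Sigma$ be a sum of $k$ values in $[-1,1]$ that are either independent or drawn without replacement from a fixed list. Hoeffding (1963) proved that
$$\mathbb E\exp(\lambda(\Sigma-\mathbb E\Sigma))\le\exp(\lambda^2k/2).$$
Part 1 follows at once.

For part 2, invariance under complementation allows the assumption that $k\le N/2$ entries are flipped. Taking $\lambda=-2\theta$ gives
$$\mathbb E\exp(\theta\langle z,s\rangle)\le\exp\Big(\big(1-\tfrac{2k}N\big)\theta\langle y,s\rangle+\tfrac{2k}N\,\theta^2N\Big)\le\exp(\theta\langle y,s\rangle)+\exp(\theta^2N).$$
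Now sum over $s$.

For part 3, with alignment $\pi$,
$$\mathbb E\exp(\theta\langle z,s\rangle)\le\exp(\theta^2N/2)\exp\Big(\tfrac\theta2\langle y,s\rangle+\tfrac\theta2\langle\pi y',s\rangle\Big).$$
Apply the arithmetic–geometric mean inequality, sum over $s$, and use $Z(\pi y')=Z(y')$. ∎

Let $M_t$ be the maximum of $Z_0$ and of $Z$ over all graphs created in the first $t$ rounds. Suppose that, given the earlier rounds, each graph created in round $t+1$ has expected potential at most $2\kappa M_t$. Then $\mathbb EM_t\le(1+2\kappa\Lambda)^tZ_0$. A copy of the target has $Z\ge\exp(\theta N)$, so Markov's inequality gives
$$\Pr(\text{a copy is created by round }t)\le(1+2\kappa\Lambda)^t\cdot2\,n!\,\exp(\theta^2N-\theta N).\tag{8}$$

**Proof of Theorem 4.2.** Take $\theta=4n\ell/N$, so that $\theta^2N\le17\ell^2$. By Lemma A.7, (8) holds with $\kappa=\exp(\theta^2N/2)$. Then $1+2\kappa\Lambda\le\exp(10\ell^2)$. For $t\le n/(10\ell)$, the right side of (8) is at most
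$$2\exp(n\ell+n\ell+17\ell^2-4n\ell)\le\exp(-n\ell).\qquad∎$$

**Proof of Theorem 4.3.** For mutation alone, (8) holds with $\kappa=1$ and $\theta=1/2$. Since $1+2\Lambda\le\Lambda^3$, the claim follows for small $c$.

Now allow standard crossover, and put $\delta=\rho/9$. Call an offspring $z$ of a standard crossover *exceptional* if it is within Hamming distance $\delta N$ of $\tilde S$. The first step is to show that, for any parents $y$ and $y'$, this has probability at most $\exp(-c'n)$, where $c'=c'(\rho)>0$.

Given $\pi$, the distance $|z\oplus s|$ is a sum of $N$ independent indicators with mean $(|y\oplus s|+|\pi y'\oplus s|)/2$. By Hoeffding's inequality and a union bound over $\tilde S$, except with probability $\exp(-\Omega(\delta^2N))$, no such distance falls more than $\delta N/2$ below its mean. In that case an exceptional $z$ requires
$$|y\oplus s|+|\pi y'\oplus s|\le3\delta N=\rho N/3$$
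for some $s\in\tilde S$. This forces the density of $y'$ to lie in $[2\rho/3,\,1-2\rho/3]$, and it forces $|y\oplus\pi y'|\le\rho N/3$.

For $y'$ of such a density and uniformly random $\pi$, each entry of $\pi y'$ differs from that of $y$ with probability at least $2\rho/3$. So $\mathbb E|y\oplus\pi y'|\ge2\rho N/3$. Composing $\pi$ with a transposition changes $|y\oplus\pi y'|$ by at most $4n$. Azuma's inequality, with $\pi(1),\dots,\pi(n)$ revealed in turn, gives
$$\Pr\big(|y\oplus\pi y'|\le\rho N/3\big)\le\exp\Big(-\frac{(\rho N/3)^2}{2n(4n)^2}\Big)=\exp(-\Omega(\rho^2n)).$$
This proves the bound on exceptional offspring.

Take $\theta=1-2\delta$. A nonexceptional offspring has $\langle z,s\rangle\le\theta N$ for all $s\in\tilde S$, and hence $Z(z)\le Z_0$. Stop the run at the first round that contains an exceptional offspring, and discard such offspring. Then (8) applies to the stopped run with $\kappa=1$. The success probability within $t$ rounds is therefore at most
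$$\Lambda\exp(-c'n)+\Lambda^{3t}\cdot2\,n!\,\exp\big(-2\delta(1-2\delta)N\big).$$
For $\Lambda\le\exp(cn)$, $t\le cn^2/\ln\Lambda$, and sufficiently small $c$, this is at most $\exp(-cn)$. ∎

**Proof of Theorem 4.4.** Fix the random choices of the algorithm. Each evaluation has at most $N+1$ outcomes. With $Q$ evaluations, the decision tree therefore contains at most $(N+1)^Q$ queried graphs. Each is a copy of at most $n!$ targets. For $Q\le N/(4\ell)$, the success probability is at most
$$(N+1)^Q\,n!\,2^{-N}\le\exp(N/2+n\ell-N\ln2)=\exp(-\Omega(n^2)).\qquad∎$$

### A.2 List of Mathematical Symbols

| Symbol | Meaning |
|---|---|
| $\mathcal E,\ N,\ \ell$ | set of entries, its size $n(n-1)$, and $\ln n$ |
| $\Gamma,\ S,\ g$ | relabeling group, copies of the target, and distance to the nearest copy |
| $R,\ K$ | distance scale of a stage, and length of a lineage |
| $x,\ U,\ B$ | founder, its improving entries, and those that do not lead toward $s^*$ |
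| $Y_\pi,\ W_\pi$ | distance from $x$ to $\pi x$, and number of improving entries moved by $\pi$ |
| $P_t,\ \mu_t,\ p_t$ | population, its size, and its edit frequencies |
| $a_t,\ b_t,\ \tau$ | reference frequency, its growth rate, and the stopping time |
| $Z,\ \Lambda$ | potential for the lower bounds, and number of graphs created |
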